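# The Crossover Test: Replicability Analysis without Null Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conformal test whose calibration set is chosen by an independent prescreen can also be read as a competition test, and the two readings certify different null hypotheses. We show that it controls the false discovery rate (FDR) for their union at the nominal level. It thus finds effects present in both stages, although neither null distribution is known. We then construct rank-based procedures that find effects present in at least two of $d$ independent studies, with finite-sample FDR control. They need no p-values, known nulls, symmetry or sparsity, and one of them learns its rejection region from the data. That procedure is asymptotically optimal. For two studies whose effect indicators have odds ratio $\rho$, the cost of unknown nulls is explicit. Reliable discovery is impossible if $\alpha\rho<1$. If $\alpha\rho>1$, the best attainable performance is that of the oracle with known distributions, run at level $(\alpha\rho-1)/(\rho-1)$.

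**Keywords:** Competition test, Conformal test, False discovery rate, Replicability, Unknown null distribution

## 1 Introduction

The Benjamini–Hochberg (BH) procedure controls the FDR when valid p-values are available (Benjamini and Hochberg, 1995). When they are not, reference scores can replace the null distribution. Competition methods use constructed decoys (Barber and Candès, 2015), and conformal methods use a sample of known nulls (Mary and Roquain, 2022; Bates et al., 2023). Deng and Fu (2026) showed that each family can be rewritten in the form of the other, and that a random split of the nulls can replace exchangeability of their scores.

One of their examples has no external reference at all. Each hypothesis is measured twice. Those with a small first measurement form the calibration set, and the others are tested on their second measurement. Because alternatives can enter the calibration set, the FDR bound given for this test depends on the accuracy of the prescreen.

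This example has two readings. As a conformal test, it guards against hypotheses whose *second* measurement is null. As a competition test, with the prescreen supplying the labels, it guards against hypotheses whose *first* measurement is null. If the two measurements come from different studies, these are different sets. Does the test guard against both at once, and at level $\alpha$ rather than $2\alpha$? If so, how much power can such a test have?

The union of the two nulls is the hypothesis of no replicability (Benjamini and Heller, 2008). Finite-sample methods for it use p-values (Bogomolov and Heller, 2018) or knockoffs (Dai and Zheng, 2023) in each study. Work on unknown nulls in a single study assumes sparsity (Roquain and Verzelen, 2022), symmetry or group invariance (Tian et al., 2025; Ignatiadis and Roquain, 2026), or control observations (Lee et al., 2026).

For two ranked lists, Li et al. (2011) fit a copula mixture and Philtron et al. (2018) use maximum ranks. The closest work is that of Zhao and Nguyen (2020), who treat the union null with unknown null distributions. They prove asymptotic FDR control for rectangular rejection regions, and leave open both finite-sample control and other shapes of region. Their method is also conservative when effects are not sparse.

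Our contributions are as follows.

*One test, two nulls.* Under independence and stochastic ordering, the prescreened test controls the FDR for the union null at level $\alpha$, however inaccurate the prescreen is (Theorem 2).

*The crossover framework.* We prove an inequality under which hypotheses that rank high in only one study serve as decoys for those that rank high in all studies. It gives finite-sample FDR control for any number of studies, both for a deterministic rule with rectangular regions (Theorem 3) and for a rule with learned regions of any shape (Theorem 4).

*The price of unknown nulls.* We bound what any valid procedure can discover and show that a rank-based procedure attains the bound (Theorem 5). For two studies this yields the threshold $\alpha\rho=1$ and the effective level $(\alpha\rho-1)/(\rho-1)$ (Theorem 6).

All proofs are in the Supplementary Material.

## 2 Preliminaries

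### 2.1 Notation

Write $[m]=\{1,\dots,m\}$ and $(x)_b=x(x-1)\cdots(x-b+1)$, and set $0/0=0$ and $\max\emptyset=0$. There are $m$ hypotheses and $d\ge2$ studies. Hypothesis $j$ has score $X_{jk}$ in study $k$, with no ties within a study. Its rank there is $Z_{jk}\in[m]$, where large ranks indicate strong evidence, and $Z_j=(Z_{j1},\dots,Z_{jd})$.

Let $\mathcal N_k\subseteq[m]$ be the set of nulls of study $k$. The no-replicability nulls are
$$\mathcal H_0=\{j: j\notin\mathcal N_k\text{ for at most one }k\},\qquad \mathcal H_1=[m]\setminus\mathcal H_0 .$$
For $d=2$ this is $\mathcal H_0=\mathcal N_1\cup\mathcal N_2$. A member of $\mathcal H_0$ may have an arbitrarily strong effect in one study. For a rejection set $\mathcal R$,
$$\mathrm{FDP}=\frac{|\mathcal R\cap\mathcal H_0|}{1\vee|\mathcal R|},\qquad \mathrm{FDR}=\mathbb E[\mathrm{FDP}],\qquad \mathrm{Power}=\mathbb E\left[\frac{|\mathcal R\cap\mathcal H_1|}{1\vee|\mathcal H_1|}\right].$$

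### 2.2 Validity under unknown nulls

**Definition 1 (Monotone model and validity).** In a *monotone model*, all scores are independent. The null scores of study $k$ share a continuous distribution $F_k$, and each non-null score of that study has a non-decreasing density with respect to $F_k$. A possibly randomized procedure is *valid* at level $\alpha\in(0,1)$ if $\mathrm{FDR}\le\alpha$ in every monotone model.

The $F_k$ are unknown, and the alternatives may all differ.

### 2.3 Conformal tests with a random split

Given scores $Y_1,\dots,Y_m$ and a calibration set $\mathcal C$ of size $c$, the *conformal BH procedure* applies BH at level $\alpha$ to the $m-c$ values
$$P_j=\frac{1+|\{i\in\mathcal C:Y_i\ge Y_j\}|}{1+c},\qquad j\notin\mathcal C .$$
We use the following known result, which is the conformal FDR bound (Mary and Roquain, 2022) in the form of Deng and Fu (2026, Corollary 1).

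**Theorem 1 (Random split).** *Fix distinct scores, a set $\mathcal N\subseteq[m]$, and $c<m$ with $c\le|\mathcal N|$. If $\mathcal C$ is a uniformly random $c$-subset of $\mathcal N$, then the conformal BH procedure satisfies*
$$\mathbb E\left[\frac{|\mathcal R\cap\mathcal N|}{1\vee|\mathcal R|}\right]\le\alpha\,\frac{|\mathcal N|-c}{m-c}.$$

## 3 The crossover framework

### 3.1 One test, two null hypotheses

Let $d=2$ and fix $\tau$. The *prescreened test* is the conformal BH procedure with scores $Y_j=X_{j2}$ and calibration set $\mathcal C=\{j:X_{j1}<\tau\}$.

**Theorem 2 (The prescreened test controls the FDR for the union null).** *Suppose that all scores are independent and continuously distributed. Suppose also that in each study the null scores share a distribution, and every non-null score is stochastically at least as large. Then, for every $\tau$, the prescreened test has $\mathrm{FDR}\le\alpha$ with respect to $\mathcal N_1\cup\mathcal N_2$.*

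The two readings divide the level between them. The competition reading charges $\alpha/(m-c)$ for each hypothesis that passed the prescreen by chance. The conformal reading charges at most the same amount for each of the other tested hypotheses.

Taking $\mathcal N_1=\mathcal N_2$ removes the accuracy proviso in Section 5.1 of Deng and Fu (2026). For related results on calibration by negative controls, see Gao and Zhao (2023).

The prescreened test uses only one bit from the first study. We next use all studies symmetrically.

### 3.2 Mutual competition and the crossover inequality

**Definition 2 (Mutual competition).** Study $k$ is *mutually competitive* if, for all $j\in\mathcal N_k$, all $i\ne j$, and every permutation $z$ of $[m]$ with $z_j>z_i$,
$$\mathbb P\{(Z_{1k},\dots,Z_{mk})=z\}\le\mathbb P\{(Z_{1k},\dots,Z_{mk})=z^{ij}\},$$
where $z^{ij}$ is $z$ with entries $i$ and $j$ exchanged. *Condition (M)* holds if the $d$ rankings are independent and each study is mutually competitive.

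In words, given the other ranks, a null beats any opponent with probability at most $1/2$. This is a form of the transposition property of Hollander et al. (1977).

Every monotone model satisfies (M). Indeed, moving the larger of two scores from a null $j$ to $i$ cannot decrease the joint density with respect to the exchangeable measure $F_k^{\otimes m}$. Mutual competition is also preserved by mixing. It therefore allows some dependence within a study, such as a random shift or a monotone distortion common to all its scores.

Fix $n\in[m-1]$. Call a rank *low* if it is at most $n$, and *high* otherwise. Define

- $A$, the hypotheses that are high in every study;
- $B_k$, those that are high in study $k$ only, with $N_k=|B_k|$;
- $D$, those that are low in every study, with $N_0=|D|$.

A set $S$ of $d$ hypotheses is *eligible* if in each study exactly one of its members is high. Let $z_S$ be the vector of these $d$ high ranks. Eligibility and $z_S$ are determined by the $\sigma$-field $\mathcal G_S$ generated by the ranks outside $S$.

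An eligible set is *concentrated on $j$* if $j$ holds all $d$ high ranks. It is *spread* if each member holds one. Denote these events by $C_{S,j}$ and $E_S$.

**Lemma 1 (Crossover inequality).** *Under (M), for every $d$-subset $S$ of $[m]$,*
$$(d-1)!\sum_{j\in S\cap\mathcal H_0}\mathbb P(C_{S,j}\mid\mathcal G_S)\le\mathbb P(E_S\mid\mathcal G_S).$$

For $d=2$, the lemma says that a concordant pair with a null on top is no more likely than a discordant pair. The delicate case is $j\in\mathcal N_1$ and $i\in\mathcal N_2$, where both concordant arrangements count. Here $j$ wins the two studies with probabilities $p\le1/2$ and $q\ge1/2$, so
$$\mathbb P(\text{concordant})-\mathbb P(\text{discordant})=(2p-1)(2q-1)\le0 .$$
This is why no factor of two appears. Dai and Zheng (2023) use a related product of signs for knockoffs. Here the opponent is another hypothesis, whose status is unknown.

### 3.3 A deterministic procedure

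Fix nested boxes $Q_l=\{z:z_k>t_{lk}\text{ for all }k\}$ for $l\in[L]$, where the thresholds $t_{lk}\ge n$ are non-increasing in $l$. Put $Q_0=\emptyset$ and
$$R(l)=|\{j:Z_j\in Q_l\}|,\qquad N_k(l)=|\{j\in B_k:Z_{jk}>t_{lk}\}| .$$
The *box procedure* rejects $\{j:Z_j\in Q_{\hat l}\}$, where
$$\hat l=\max\Big\{l:\ \prod_{k=1}^d\big(1+N_k(l)\big)\le\alpha\,(N_0)_{d-1}\,R(l)\Big\}.$$

**Theorem 3 (FDR control for the box procedure).** *Under (M), the box procedure has $\mathrm{FDR}\le\alpha$.*

For $d=2$, the estimated number of false discoveries is $(1+N_1(l))(1+N_2(l))/N_0$. Apart from the added ones, this is the "ABCD" background estimate of particle physics (see Kasieczka et al., 2021). The estimate can be far below one, so a single discovery is possible.

### 3.4 Learned rejection regions

To allow other regions, we assemble decoys from the high ranks of different hypotheses.

**Algorithm 1 (Crossover procedure).** *Input:* the ranks, $n$, $\alpha$, and an ordering rule.

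1. Put $N=\min_{k\in[d]}N_k$. Draw uniformly a *matching*: a collection of $N$ disjoint sets $S$, each with one member from every $B_k$.
2. The *decoys* are the vectors $z_S$ of the matched sets. The *targets* are the vectors $Z_j$ with $j\in A$. Their union is the *pool*.
3. Order the pool by a rule that depends only on the pool as an unlabelled set.
4. Let $R_+(t)$ and $R_-(t)$ count the targets and decoys among the first $t$ points. Set
$$\hat r=\frac{\prod_{k=1}^d(1+N_k)}{(1+N)\,(N_0)_{d-1}},\qquad T=\max\{t:\hat r\,(1+R_-(t))\le\alpha R_+(t)\},$$
with $\hat r=\infty$ if $N_0<d-1$.
5. Reject the hypotheses whose targets are among the first $T$ points.

This is a competition procedure with an estimated parameter. For $d=2$, we have $N_1=N_2=N$ and $\hat r=(1+N)/N_0$.

**Theorem 4 (FDR control for the crossover procedure).** *Under (M), Algorithm 1 has $\mathrm{FDR}\le\alpha$ for every $m$, $d$, $n$ and every ordering rule.*

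Learning from an unlabelled pool follows Yang et al. (2021) and Marandon et al. (2024), whose decoys are true nulls. Ours need not be, since every coordinate of a decoy may come from a real effect. The proofs of Theorems 3 and 4 combine Lemma 1 with the leave-one-out argument of Barber et al. (2020).

## 4 The price of unknown null distributions

### 4.1 Optimality of the crossover procedure

Effects that occur independently across studies can be absorbed into the unknown $F_k$. We therefore describe a population by its independent component, which we call the background.

**Definition 3 (Background model).** The hypotheses are i.i.d. After each study is transformed by a continuous distribution function, the scores of hypothesis $j$ form a vector $U_j\in(0,1)^d$. With probability $\eta\in(0,1)$ the hypothesis belongs to the *background* and $U_j$ is uniform. Otherwise $U_j$ has density $\prod_k\varphi_k(u_k)$, for a random tuple $(\varphi_1,\dots,\varphi_d)$ of non-decreasing densities.

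Let $h$ be the density of $U_j$ and $w=\eta/h$. Then $W_j=w(U_j)$ is the posterior probability of the background. We use two conditions.

- **(A1)** $h$ is continuous on $[0,1)^d$ and equals $\eta$ on the coordinate axes.
- **(A2)** $W_1$ has a continuous distribution function, and $\operatorname{ess\,inf}W_1<\alpha<\eta$.

Condition (A1) says that a hypothesis at the very bottom of all but one study belongs to the background. Under (A2), there is $w_\alpha>\alpha$ with $\mathbb E[(W_1-\alpha)\mathbf 1\{W_1\le w_\alpha\}]=0$. The oracle rule of Sun and Cai (2007) for the background, and its rejection rate, are
$$\mathcal R^*=\{j:W_j\le w_\alpha\},\qquad u_\alpha=\mathbb P(W_1\le w_\alpha)\in(0,1).$$

To estimate $w$, assign a rank vector $z$ to the cell $a=(\lceil Kz_k/m\rceil)_k\in[K]^d$. Let $M(a)$ be one plus the number of pool points in that cell. Let $a^{(k)}$ have entry $a_k$ in position $k$ and ones elsewhere. The *histogram ordering* sorts the pool by increasing
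$$\hat w(a)=\frac{\prod_kM(a^{(k)})}{M(1,\dots,1)^{d-1}\,M(a)},$$
and breaks ties by the first coordinate.

**Theorem 5 (Upper bound and attainment).** *Consider a fixed background model.*

*(i) For every $m$, every valid procedure satisfies*
$$\mathbb E\left[\frac{\sum_{j\in\mathcal R}W_j}{1\vee|\mathcal R|}\right]\le\alpha .$$

*(ii) Under (A2), if a sequence of valid procedures has $|\mathcal R|/m\to u$ in probability for a constant $u$, then $u\le u_\alpha$.*

*(iii) Under (A1) and (A2), suppose that $K\to\infty$, $n^d/m^{d-1}\to\infty$ and $K^dn/m\to0$. Then Algorithm 1 with the histogram ordering satisfies $|\mathcal R\,\triangle\,\mathcal R^*|/m\to0$ in probability.*

The tuning does not depend on the model. For example, one can take $n=\lfloor m^{1-1/(2d)}\rfloor$ and $K=\lceil m^{1/(4d^2)}\rceil$.

### 4.2 Two studies: the odds-ratio threshold

Consider the usual *four-group model* (see Heller and Yekutieli, 2014). The effect indicators of the two studies are i.i.d. across hypotheses, with positive probabilities $\pi_{00},\pi_{10},\pi_{01},\pi_{11}$. Given the indicators, the scores are independent. In study $k$ they have continuous law $F_k$ under the null and $G_k$ under the alternative, where $dG_k/dF_k$ is non-decreasing and possibly infinite.

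Let $\mathrm{lfdr}_j$ be the posterior probability that $j\in\mathcal H_0$. The *known-distribution oracle at level $q$* thresholds $\mathrm{lfdr}_j$ so that its population mean among the rejections is $q$. Suppose that the indicators are positively associated, and put
$$\rho=\frac{\pi_{00}\pi_{11}}{\pi_{10}\pi_{01}}>1,\qquad \alpha'=\frac{\alpha\rho-1}{\rho-1}.$$

**Theorem 6 (Exact price of unknown nulls).**

*(i) For every $m$, every procedure valid at level $\alpha$ satisfies, in the four-group model,*
$$\frac1\rho\,\mathbb P(\mathcal R\ne\emptyset)+\Big(1-\frac1\rho\Big)\mathrm{FDR}\le\alpha .$$
*Hence $\mathbb P(\mathcal R\ne\emptyset)\le\alpha\rho$. If the model is fixed and $\mathbb P(\mathcal R\ne\emptyset)\to1$, then $\limsup\mathrm{FDR}\le\alpha'$.*

*(ii) Fix a model with $1/\rho<\alpha<1-\pi_{11}$. Suppose that each likelihood ratio, as a function of the null quantile, increases continuously and strictly from $0$ to $\infty$. Then the procedure of Theorem 5(iii) differs from the known-distribution oracle at level $\alpha'$ on $o_P(m)$ hypotheses. No sequence of valid procedures whose rejection fraction converges in probability to a constant has larger limiting power.*

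The condition on the likelihood ratios holds for Gaussian mean shifts. Part (i) has a simple interpretation. A fraction $1/\rho$ of the replicated effects can be explained as coincidences of independent events, and a valid procedure must pay for them as if they were false.

Part (i) holds at any sparsity. The next result shows that its threshold is also sharp for sparse effects.

**Proposition 1 (Sparse effects).** *Let the four-group model vary with $m$, with $G_k$ supported above $F_k$. Suppose that $\pi_{10}=\pi_{01}$, $\pi_{00}\to1$, $m\pi_{10}\to\infty$ and $m\pi_{11}\to\infty$. If $\liminf\alpha\rho>1$, then the box procedure with $n=\lfloor m/2\rfloor$ and all square boxes has power tending to one.*

**Remark 1 (Comparison with existing estimates).** Write $\pi_{1\cdot}=\pi_{10}+\pi_{11}$, and similarly for the other margins. On every fixed rectangle, the population FDP estimates of Zhao and Nguyen (2020) and of the prescreened test are at least
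$$\frac{\pi_{1\cdot}\pi_{\cdot1}}{\pi_{11}}\qquad\text{and}\qquad\frac{\pi_{01}\pi_{1\cdot}}{\pi_{0\cdot}\pi_{11}},$$
respectively, however strong the effects are. For $(\pi_{00},\pi_{10},\pi_{01},\pi_{11})=(0.8,0.05,0.05,0.1)$, these floors are $0.225$ and $0.088$, whereas $1/\rho\approx0.031$. At $\alpha=0.1$, the crossover procedure matches the oracle at level $0.071$.

## 5 Discussion

The conformal and competition readings of a prescreened test hold simultaneously within one error budget. The crossover inequality extends this to several studies and to learned rejection regions. For two studies, the remaining cost of unknown nulls is determined by one odds ratio.

The results have limits. The studies must be independent, and Theorems 3 and 4 assume more than the stochastic ordering of Zhao and Nguyen (2020). The power optimality statements concern procedures with a stable rejection fraction, since randomizing the level can raise expected power even when all distributions are known (Nie and Wu, 2023). We report no simulations.

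Three questions remain open. The first is whether stochastic ordering suffices for the box procedure. The second is how to choose $n$ from the data, which matters more as $d$ grows because $N_0$ is of order $n^d/m^{d-1}$. The third is the optimal procedure when a discovery must be real in at least three studies.

# Supplementary Material

Section S1 proves Theorem 2. Section S2 proves the crossover inequality and its two consequences. Section S3 proves the results of Section 4.

## S1 Proof for the Prescreened Test

**Proof of Theorem 2.** Let $L_j=\mathbf 1\{X_{j1}\ge\tau\}$. Its mean is a constant $p$ on $\mathcal N_1$ and is at least $p$ elsewhere. We may therefore write $L_j=L_j^0\vee J_j$, where the $L^0_j$ are Bernoulli$(p)$, the $J_j$ are Bernoulli with $J_j=0$ on $\mathcal N_1$, and all these variables and the $Y_j$ are independent.

Put $\mathcal N=\{j:J_j=0\}$, which contains $\mathcal N_1$ and $\mathcal C$. Condition throughout on $(J_j)$ and $c=|\mathcal C|$. We assume $c<m$, since otherwise nothing is tested.

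*Hypotheses in $\mathcal N$.* Given all the $Y_j$, the set $\mathcal C$ is a uniform $c$-subset of $\mathcal N$. By Theorem 1, the hypotheses in $\mathcal N$ contribute at most $\alpha(|\mathcal N|-c)/(m-c)$ to the FDR.

*Nulls outside $\mathcal N$.* There are at most $m-|\mathcal N|$ of these, and each lies in $\mathcal N_2\setminus\mathcal C$. It suffices to show that each such $j$ contributes at most $\alpha/(m-c)$, because the two bounds then sum to $\alpha$.

Condition also on $\mathcal C$. Let $C(t)$ and $R(t)$ count the calibration and test scores that exceed $t$. By the definition of BH, the procedure rejects the test scores exceeding
$$T=\inf\Big\{t\in[-\infty,\infty):\ \frac{m-c}{1+c}\,(1+C(t))\le\alpha R(t)\Big\},$$
with $\inf\emptyset=\infty$. If $T<\infty$, the infimum is attained by right-continuity.

Let $T_j$ be the threshold computed with $Y_j$ replaced by $+\infty$. If $Y_j>T$, then $T_j=T$, because the two criteria agree for $t<Y_j$. Writing $q$ for the null survival function of study 2, we obtain
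$$\mathbb E\left[\frac{\mathbf 1\{j\in\mathcal R\}}{1\vee|\mathcal R|}\right]\le\frac{\alpha(1+c)}{m-c}\,\mathbb E\left[\frac{\mathbf 1\{Y_j>T_j\}}{1+C(T_j)}\right]=\frac{\alpha(1+c)}{m-c}\,\mathbb E\left[\frac{q(T_j)}{1+C(T_j)}\right].\tag{S1}$$

Let $\mathcal F_t$ be generated by the other test scores and the indicators $\mathbf 1\{Y_i>s\}$ for $s\le t$ and $i\in\mathcal C$. Then $T_j$ is a stopping time. Let $q_i\ge q$ be the survival function of $Y_i$. For $u\in(0,1)$, choose $t_u$ with $q(t_u)=u$ and set
$$M_t(u)=\prod_{i\in\mathcal C}\Big(1-u\,\frac{\mathbf 1\{Y_i>t\}}{q_i(t)}\Big),\qquad t\le t_u .$$
The factors are independent right-continuous martingales with values in $[0,1]$. Optional stopping gives $\mathbb E[M_{T_j\wedge t_u}(u)]=(1-u)^c$. Since $q_i\ge q$, and $q(T_j)>u$ implies $T_j<t_u$,
$$\frac{q(T_j)}{1+C(T_j)}=\int_0^{q(T_j)}\Big(1-\frac u{q(T_j)}\Big)^{C(T_j)}du\le\int_0^1M_{T_j\wedge t_u}(u)\,du .$$
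The right side has expectation $1/(1+c)$. Substituting in (S1) completes the proof. ∎

## S2 Proofs for the Crossover Framework

**Proof of Lemma 1.** Condition on $\mathcal G_S$ and assume that $S$ is eligible, since otherwise both sides vanish. The studies remain independent. For $i\in S$, let $p_k(i)$ be the conditional probability that $i$ holds the high rank in study $k$. Put $\lambda_k=\min_{i\in S}p_k(i)$ and $e_k(i)=p_k(i)-\lambda_k\ge0$.

Suppose $j\in S\cap\mathcal N_k$. Exchanging the ranks of $i$ and $j$ maps the rankings in which $j$ is high bijectively to those in which $i$ is high. By Definition 2, it does not lower their probabilities. Hence $e_k(j)=0$.

For $j\in S\cap\mathcal H_0$, at most one $e_k(j)$ is therefore nonzero, and
$$\mathbb P(C_{S,j}\mid\mathcal G_S)=\prod_kp_k(j)=\prod_k\lambda_k+\sum_ke_k(j)\prod_{l\ne k}\lambda_l .\tag{S2}$$
For the spread event, sum over bijections $\sigma:[d]\to S$ and discard the nonnegative terms of degree two or more in the $e_k(i)$:
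$$\mathbb P(E_S\mid\mathcal G_S)=\sum_\sigma\prod_k\{\lambda_k+e_k(\sigma(k))\}\ge d!\prod_k\lambda_k+(d-1)!\sum_{i\in S}\sum_ke_k(i)\prod_{l\ne k}\lambda_l .$$
Summing (S2) over the at most $d$ members of $S\cap\mathcal H_0$ gives the claim. ∎

The next two proofs share two observations. First, each $j\in A$ belongs to exactly $(N_0)_{d-1}/(d-1)!$ sets that are concentrated on $j$. Second, given $\mathcal G_S$, the counts and the target set take one value whenever $S$ is concentrated and one value whenever $S$ is spread. They do not depend on which member holds which rank. Passing from the concentrated to the spread arrangement removes the target $z_S$, adds one member to each $B_k$, and lowers $N_0$ by $d-1$.

**Proof of Theorem 3.** Define
$$l^-=\max\Big\{l:\ \prod_kN_k(l)\le\alpha\,(N_0+d-1)_{d-1}\,(R(l)+1)\Big\}.$$
For eligible $S$, define the $\mathcal G_S$-measurable quantities
$$\xi_S=\frac{\mathbf 1\{z_S\in Q_{\hat l}\}}{\prod_k(1+N_k(\hat l))}\ \text{ with $S$ concentrated},\qquad \xi'_S=\frac{\mathbf 1\{z_S\in Q_{l^-}\}}{\prod_kN_k(l^-)}\ \text{ with $S$ spread},$$
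each being zero when its indicator is zero.

If $z_S\in Q_l$, spreading $S$ raises every $N_k(l)$ by one and lowers $R(l)$ by one. For such $l$, the criterion for $\hat l$ before spreading is the criterion for $l^-$ after spreading. The boxes are nested, so $\xi_S>0$ implies that the two maxima coincide. Thus $\xi_S\le\xi_S'$.

If $\hat l\geq1$, then $1/R(\hat l)\le\alpha(N_0)_{d-1}/\prod_k(1+N_k(\hat l))$. The first observation and Lemma 1 now give
$$\mathrm{FDR}\le\alpha\,(d-1)!\sum_S\sum_{j\in S\cap\mathcal H_0}\mathbb E[\mathbf 1_{C_{S,j}}\xi_S]\le\alpha\,\mathbb E\Big[\sum_S\mathbf 1_{E_S}\xi'_S\Big].$$
Exactly $\prod_kN_k(l)$ spread sets have $z_S\in Q_l$, so the last sum is at most one. ∎

**Proof of Theorem 4.** Let $\operatorname{pos}(z)$ be the position of $z$ in the ordered pool. If $T\geq1$, then $1/R_+(T)\le\alpha/\{\hat r(1+R_-(T))\}$. By the first observation,
$$\mathrm{FDP}\le\alpha\,(d-1)!\sum_S\sum_{j\in S\cap\mathcal H_0}\mathbf 1_{C_{S,j}}\,\frac{1+N}{\prod_k(1+N_k)}\cdot\frac{\mathbf 1\{\operatorname{pos}(z_S)\le T\}}{1+R_-(T)}.\tag{S3}$$
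When $N\ge1$, define
$$r^-=\frac{\prod_kN_k}{N\,(N_0+d-1)_{d-1}},\qquad T^-=\max\{t:r^-R_-(t)\le\alpha(R_+(t)+1)\}.$$

Fix an eligible $S$ and condition on $\mathcal G_S$. Put $b_k=|B_k\setminus S|$ and $b=\min_kb_k$. Let $\mathfrak M$ be the family of matchings of size $b$ formed from the sets $B_k\setminus S$, so that $|\mathfrak M|=\prod_k(b_k)_b/b!$.

If $S$ is concentrated, the algorithm draws uniformly from $\mathfrak M$. If $S$ is spread, it draws uniformly from
$$M^+=|\mathfrak M|\,\frac{\prod_k(1+b_k)}{1+b}$$
matchings. Those containing $S$ are exactly the matchings $\mu\cup\{S\}$ with $\mu\in\mathfrak M$.

Compare the concentrated arrangement with matching $\mu$ to the spread arrangement with matching $\mu\cup\{S\}$. Their pools are identical, and hence so are their orderings. The only change of label is that $z_S$ turns from a target into a decoy. Moreover, $\hat r$ in the first arrangement equals $r^-$ in the second.

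Consequently the criteria for $T$ in the first and $T^-$ in the second agree for all $t\ge\operatorname{pos}(z_S)$. Define
$$\xi_\mu=\frac{\mathbf 1\{\operatorname{pos}(z_S)\le T\}}{1+R_-(T)}\ \text{ in the first},\qquad \xi'_\mu=\frac{\mathbf 1\{\operatorname{pos}(z_S)\le T^-\}}{R_-(T^-)}\ \text{ in the second}.$$
If $\xi_\mu>0$, the two thresholds coincide. Thus $\xi_\mu\le\xi'_\mu$.

By Lemma 1, the term of (S3) indexed by $S$ has conditional expectation
$$\alpha\,(d-1)!\sum_{j\in S\cap\mathcal H_0}\mathbb P(C_{S,j}\mid\mathcal G_S)\,\frac{\sum_\mu\xi_\mu}{M^+}\le\alpha\,\mathbb P(E_S\mid\mathcal G_S)\,\frac{\sum_\mu\xi'_\mu}{M^+}.$$
The right side equals
$$\alpha\,\mathbb E\left[\frac{\mathbf 1\{S\text{ is matched},\ \operatorname{pos}(z_S)\le T^-\}}{R_-(T^-)}\,\Big|\,\mathcal G_S\right].$$
Take expectations and sum over $S$. The numerators add up to $R_-(T^-)$, so $\mathrm{FDR}\le\alpha$. ∎

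## S3 Proofs for the Price of Unknown Nulls

**Proof of Theorem 5.** (i) Condition on the background indicators and the random densities. The result is a monotone model in which the background hypotheses are null in every study. A valid procedure therefore keeps their expected share of the rejections at most $\alpha$. Removing the conditioning, and conditioning instead on the data, replaces each background indicator by $W_j$.

For the other parts, put
$$\Gamma(t)=\mathbb P(W_1\le t),\qquad V(t)=\mathbb E[W_1\mathbf 1\{W_1\le t\}],\qquad \Psi=V-\alpha\Gamma .$$
On $(\alpha,\infty)$, the function $\Psi$ is non-decreasing, and it increases strictly wherever $\Gamma$ does. Also $\Psi(w_\alpha)=0$ and $\Psi(1)=\eta-\alpha>0$.

(ii) If $u>u_\alpha$, choose $t$ with $u_\alpha<\Gamma(t)<u$. With probability tending to one, $|\mathcal R|\ge|\{j:W_j\le t\}|$. The mean of $W_j$ over $\mathcal R$ is then at least its mean over $\{j:W_j\le t\}$. The latter tends to $V(t)/\Gamma(t)>\alpha$, contradicting (i).

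(iii) All limits below are in probability. The density $h$ is coordinatewise non-decreasing and at least $\eta$. By dominated convergence, its marginal densities $h_k$ are continuous on $[0,1)$. Let $H_k$ be the marginal distribution functions. Each pool point has a *location* $u\in(0,1)^d$, formed from the transformed scores that have its ranks.

*Step 1: the ordering.* With $v_k=H_k(u_k)$, the copula density $\kappa(v)=h(u)/\prod_kh_k(u_k)$ is continuous and positive on $[0,1)^d$.

The empirical measure of an i.i.d. sample has error $O_P(m^{-1/2})$ uniformly over boxes. In particular, $\max_{j,k}|Z_{jk}/m-H_k(U_{jk})|=O_P(m^{-1/2})$. The pool is obtained from the set of all rank vectors by at most $dn$ deletions and $n$ additions. Since the copula has uniform margins, uniformly in $a$,
$$\frac{K^dM(a)}m=\bar\kappa(a)+O_P\big(K^d(n/m+m^{-1/2})\big)=\bar\kappa(a)+o_P(1),$$
where $\bar\kappa(a)$ is the mean of $\kappa$ over the corresponding cube of side $1/K$. The last equality uses $n\ge\sqrt m$, which holds eventually.

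The marginal densities cancel in the ratio defining $\hat w$. By (A1), what remains in the limit is $\eta^d/(\eta^{d-1}h(u))=w(u)$. Uniform continuity then shows that $\hat w-w(u)\to0$ uniformly over the pool points located in $[0,1-\varepsilon]^d$, for each $\varepsilon>0$.

*Step 2: the decoys.* Put $\beta_k=n/(mh_k(0))$. The $n$th smallest transformed score in study $k$ is $\beta_k(1+o_P(1))$.

Fix $\gamma>0$ and an interval $I\subseteq(0,1)$ of positive length. The number of $j$ with $U_{jk}\in I$ and $U_{jl}\le\gamma\beta_l$ for all $l\ne k$ is binomial with mean
$$m\,(\eta|I|+o(1))\prod_{l\ne k}\gamma\beta_l\to\infty .$$
This follows from (A1) and dominated convergence, because $h(u)\le2^{d-1}h_k(u_k)$ when the other coordinates are at most $1/2$. Likewise, the number of $j$ with $U_{jl}\le\gamma\beta_l$ for all $l$ is binomial with mean $m(\eta+o(1))\prod_l\gamma\beta_l\to\infty$.

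Bracketing the random cutoffs by $\gamma=1\pm\varepsilon$ gives
$$N_0\sim m\eta\prod_l\beta_l,\qquad N_k\sim m\eta\prod_{l\ne k}\beta_l .$$
It also shows that the empirical law of $\{U_{jk}:j\in B_k\}$ tends to the uniform law. Hence $N\to\infty$ and $\hat rN/m\to\eta$.

Given the data, the matching can be generated from independent ordered samples of size $N$, drawn without replacement from the $B_k$. The fraction of decoys located in a fixed box has conditional mean equal to the product of the $d$ empirical fractions. Its conditional variance is at most $1/N$, since the indicators are nonpositively correlated. The empirical law of the decoy locations therefore tends weakly to the uniform law on $(0,1)^d$.

*Step 3: the threshold.* Let $R_\pm[t]$ count the targets and decoys with $\hat w\le t$. Each set $\{w=t\}$ has Lebesgue measure zero, by (A2) and $h\ge\eta$. All but $o(m)$ hypotheses are targets. Steps 1 and 2 thus give, for each $t$,
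$$\frac{R_+[t]}m\to\Gamma(t),\qquad\frac{\hat r\,(1+R_-[t])}m\to\eta\operatorname{Leb}\{w\le t\}=V(t).$$
They also show that the targets with $\hat w\le t$ and the hypotheses with $W_j\le t$ differ in $o_P(m)$ members.

For small $\varepsilon$, choose $\alpha<t_1<w_\alpha<t_2$ with $\Gamma(t_1)=u_\alpha-\varepsilon$ and $\Gamma(t_2)=u_\alpha+\varepsilon$. Then $\Psi(t_1)<0<\Psi(t_2)$. So the initial segment $\{\hat w\le t_1\}$ meets the criterion of Algorithm 1 with probability tending to one.

Choose a grid $t_2=s_0<\dots<s_J=1$ on which the increments of $\Gamma$ are at most $\Psi(t_2)/2$. Every initial segment between $\{\hat w\le s_i\}$ and $\{\hat w\le s_{i+1}\}$ satisfies
$$\frac{\hat r(1+R_-)-\alpha R_+}m\ge V(s_i)-\alpha\Gamma(s_{i+1})-o_P(1)\ge\frac{\Psi(t_2)}2-o_P(1).$$
For segments containing $\{\hat w\le1\}$, the left side is at least $\eta-\alpha-o_P(1)$. With probability tending to one, no segment containing $\{\hat w\le t_2\}$ meets the criterion.

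The selected segment therefore lies between $\{\hat w\le t_1\}$ and $\{\hat w\le t_2\}$. Hence $|\mathcal R\triangle\mathcal R^*|/m\le2\varepsilon+o_P(1)$, and $\varepsilon$ is arbitrary. ∎

**Proof of Theorem 6.** We use the non-identifiability of bivariate product mixtures, as in Hall and Zhou (2003). Let $f_k,g_k$ be densities of $F_k,G_k$ with respect to $F_k+G_k$. Put $\gamma_1=\pi_{10}/\pi_{00}$ and $\gamma_2=\pi_{01}/\pi_{00}$. The joint density of the two scores is
$$\pi_{00}(f_1+\gamma_1g_1)(f_2+\gamma_2g_2)+\pi_{11}(1-\rho^{-1})\,g_1g_2 .$$
Each ratio $g_k/(f_k+\gamma_kg_k)$ is non-decreasing. The data therefore also follow a background model, whose background is the first term and whose weight is $\eta=1-\pi_{11}(1-\rho^{-1})$. Comparing the second term with $\pi_{11}g_1g_2$ gives $1-W_j=(1-\rho^{-1})(1-\mathrm{lfdr}_j)$, that is,
$$W_j=\rho^{-1}+(1-\rho^{-1})\,\mathrm{lfdr}_j .\tag{S4}$$

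(i) In the four-group model, the FDR is the expected mean of $\mathrm{lfdr}_j$ over $\mathcal R$. Substitute (S4) into Theorem 5(i).

(ii) The likelihood ratios are continuous and vanish at the lower endpoint, which gives (A1). The local FDR is strictly decreasing in each null quantile and has essential infimum zero. Hence $W_1$ has a continuous distribution with essential infimum $1/\rho<\alpha$. Since $\alpha<1-\pi_{11}<\eta$, condition (A2) holds.

By (S4), $W_j-\alpha=(1-\rho^{-1})(\mathrm{lfdr}_j-\alpha')$. So $\mathcal R^*$ is the known-distribution oracle at level $\alpha'$, and Theorem 5(iii) gives the first claim.

The power of any procedure equals
$$\frac1{m\pi_{11}}\,\mathbb E\sum_{j\in\mathcal R}(1-\mathrm{lfdr}_j)+o(1).$$
Among sets of a given size, the sum is largest for the smallest local FDRs. By Theorem 5(ii), a valid procedure with a convergent rejection fraction has $|\mathcal R|\le|\mathcal R^*|+o_P(m)$. This proves the second claim. ∎

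**Proof of Proposition 1.** Fix $s\in(0,1)$, and let $Q_l$ be the square formed by the top $\lfloor sm\pi_{1\cdot}\rfloor$ ranks. Condition on the effect indicators. The four group sizes are $m\pi_{ab}(1+o_P(1))$.

With probability tending to one, these top ranks are held in each study by a uniform subset of the non-nulls, and the low ranks by a uniform subset of the nulls. The two studies are independent. Each of the four counts below is then a sum of nonpositively correlated indicators with diverging mean. Chebyshev's inequality gives
$$R(l)\sim s^2m\pi_{11},\qquad N_1(l)\sim N_2(l)\sim sm\pi_{10}/2,\qquad N_0\sim m/4 .$$
It follows that
$$\frac{(1+N_1(l))(1+N_2(l))}{N_0R(l)}=\frac{1+o_P(1)}\rho .$$
So $Q_l$ is rejected with probability tending to one. It contains only members of $\mathcal H_1$, and hence the power is at least $s^2-o(1)$. Let $s\uparrow1$. ∎

**Proof of Remark 1.** At the threshold for study $k$, let $S_k$ be the marginal tail probability. Let $\Delta_k\ge0$ be the alternative tail probability minus the null one. The rectangle has probability
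$$P=S_1S_2+(\pi_{11}-\pi_{1\cdot}\pi_{\cdot1})\Delta_1\Delta_2 .$$
Since $S_1\ge\pi_{1\cdot}\Delta_1$ and $S_2\ge\pi_{\cdot1}\Delta_2$, the Zhao–Nguyen estimate $S_1S_2/P$ is at least $\pi_{1\cdot}\pi_{\cdot1}/\pi_{11}$.

The prescreened estimate is
$$\frac{\mathbb P(X_{j2}>t\mid X_{j1}<\tau)}{\mathbb P(X_{j2}>t\mid X_{j1}\ge\tau)}.$$
Given any event determined by $X_{j1}$, the probability of an effect in study 2 lies between $\pi_{01}/\pi_{0\cdot}$ and $\pi_{11}/\pi_{1\cdot}$. Each tail probability above is the null tail plus $\Delta_2$ times such a probability. The estimate is therefore at least the ratio of these two bounds. ∎
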